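# A sharp pruning threshold for quantum speedups in sparse gradient descent

Claude

*Autonomous unpublished manuscript*

**Quantum algorithms for training large models require the trained weights to be sparse, so that they can be downloaded from the device. We determine when this requirement makes the training classically easy. Consider $T$ steps of gradient descent on a sparse convex quadratic form, from a sparse initial vector, and suppose that pruning the final weights removes norm at most $T^{-\alpha}$. For $k/2<\alpha<(k+1)/2$ there is an exact precision threshold $\epsilon_k$. Above it, the trained weights can be computed classically in time polynomial in $T$ and in the logarithm of the model size. Below it, the task is BQP-complete and has an exponential quantum query advantage. We prove that $\epsilon_k=(2-\sqrt3)^k$ up to a factor polynomial in $k$. When the pruned norm is negligible, convex quadratic losses of bounded sparsity are classical at every inverse-polynomial precision, while one weak cubic term restores BQP-hardness.**

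Liu *et al.* [1] proposed to run gradient descent on a quantum computer by combining Carleman linearization [2] with a linear system solver [3]. A pruned weight vector is uploaded, trained for $T$ steps, and downloaded by tomography, at a cost polylogarithmic in the number $n$ of weights. The download is efficient because the final vector is assumed to be sparse. In their experiments the weights may regrow during training and are pruned again at each download. Later work has developed the discrete Carleman method [4, 5] and examined its end-to-end cost [6].

Pruning usually discards something, and the discarded norm is naturally counted as one more error term. We ask whether it also controls the computational complexity: *how cleanly must a trained model prune before a classical computer can train it too?* The answer is that a residual far below the target precision can carry an entire quantum computation, and we find the point at which it no longer can.

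Existing results do not decide this question. Ref. [1] argues against dequantization from the hardness of general differential equations, while noting that very sparse training might have classical counterparts. Entries of matrix powers and other matrix functions are BQP-hard to estimate [7–9], but these theorems make no promise that the output is sparse. Without such a promise, polynomial approximation gives a classical cost $s^{O(\sqrt{T\log(1/\epsilon)})}$ for an $s$-sparse Hessian [10, 11]. Sparse outputs have been exploited for special circuit families [12] and for exponentials of stochastic matrices [13], and sparse *minimizers* can be found by the Frank–Wolfe method [14]. Here the matrix has arbitrary signs, the training need not have converged, and the intermediate iterates may be dense.

Our algorithms combine Frank–Wolfe with the old idea of computing a matrix exponential by rational approximation [15]. Our hardness proof uses Feynman's clock [16]. It follows Montanaro and Shao [8] in building the clock weights from the dual of an approximation problem. The new ingredient is a weighted approximation problem whose primal gives the algorithm and whose dual gives hard instances with sparse output, at the same precision.

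## I. Theorems

With the learning rate absorbed into the loss $\frac12\langle\theta,H\theta\rangle-\langle b,\theta\rangle$, gradient descent reads

$$\theta(t+1)=(I-H)\theta(t)+b,\qquad 0\preceq H\preceq I. \tag{1}$$

The matrix $H$ and the vectors $\theta(0)$ and $b$ are sparse. The *pruning residual* is the Euclidean norm of everything outside the $r$ largest entries of $\theta(T)$. The positions of these entries are unknown. The task is to write down $\theta(T)$ to Euclidean error $\epsilon$.

Define $\epsilon_k$ as the infimum of all $\epsilon>0$ for which there are real polynomials $p,q$ with $\deg p\le k$ and

$$\big(p(x)e^{-x}-q(x)\big)^2\le4\epsilon^2\big(p(x)-1\big)\qquad\text{for all }x\ge0. \tag{2}$$

This inequality forces $p\ge1$ and $\deg q\le k/2$.

**Theorem 1 (Informal).** *Let $b=0$ and let the pruning residual be at most $T^{-\alpha}$, where $k/2<\alpha<(k+1)/2$. The task is classically efficient for $\epsilon>\epsilon_k$ and BQP-complete for $\epsilon<\epsilon_k$.*

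**Theorem 2 (Informal).** *The thresholds satisfy $\epsilon_k^{1/k}\to2-\sqrt3$.*

**Theorem 3 (Informal).** *If $H$ has bounded row sparsity and the residual is zero or quasi-polynomially small, the task is classically efficient for every sparse $b$ and every inverse-polynomial precision.*

**Theorem 4 (Informal).** *With one weak cubic term in the loss, the task is BQP-hard at inverse-polynomial precision, even when the residual is $e^{-\Omega(\sqrt T)}$.*

By Theorems 1 and 2, the critical residual at a small fixed precision $\epsilon$ is $T^{-\alpha}$ with

$$\alpha\sim\frac{\ln(1/\epsilon)}{2\ln(2+\sqrt3)}\approx0.38\ln\frac1\epsilon .$$

Optimizing over constants in (2) gives $\epsilon_0=1/2$. As an illustration, numerical evaluation of $p=1+2.2x$, $q=1$ gives $\epsilon_1<0.15$. At precision $0.2$, the transition therefore occurs at residual $T^{-1/2}$.

The classical algorithm of Theorem 1 has three steps.

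- Choose $p,q$ satisfying (2), and put $X=TH$.
- Form the auxiliary loss $\langle w,p(X)w\rangle-2\langle w,q(X)\theta(0)\rangle$, which is again sparse.
- Minimize it over $\|w\|_1\le\sqrt r$ by the Frank–Wolfe method.

Formal statements and proofs are in the supplemental material.

## II. Why a pruned endpoint helps

This section gives the intuition. The trained vector is close to $e^{-X}\theta(0)$, and hence to the minimizer $p(X)^{-1}q(X)\theta(0)$ of the auxiliary loss. A classical algorithm can optimize over sparse vectors without following the trajectory. However, the auxiliary loss measures errors in the norm $\|p(X)^{1/2}\cdot\|$, which can magnify the pruned part by $T^{k/2}$. A residual $T^{-\alpha}$ therefore allows the degrees $k<2\alpha$.

If (2) has no solution, duality produces a splitting of the output as $z+e$, with $\|e\|>\epsilon$, in which the low moments of $H$ do not reveal the sign of $e$. A correction to the output of norm about $T^{-(k+1)/2}$ hides the sign from polynomially many moments. In a Lanczos basis, $e$ is then joined to the input only by a long path, and a quantum circuit placed on that path decides the sign.

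For unweighted approximation of $e^{-x}$, the classical rates are $1/3$ for reciprocals of polynomials and $1/9.289\ldots$ for rational functions [17]. In (2) the weight depends on the unknown denominator, which leads to a different constant.

## III. Conclusion and outlook

For quadratic losses of bounded sparsity, the exactly sparse output assumed in Ref. [1] rules out a superpolynomial speedup. Such a speedup can come from a small dense residual or from nonlinearity, and either one suffices. Both kinds of hard instance are dissipative gradient descents with small steps and sparse endpoints. They supply a hardness statement of the kind that Ref. [1] anticipated.

These are worst-case results for deterministic gradient descent, and they make no claim about typical networks. We do not settle the boundary cases in which $2\alpha$ is an integer or $\epsilon=\epsilon_k$. The exact thresholds for $b\ne0$ also remain open.

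# Supplemental material

## S1. Setting and theorems

An instance consists of integers $T,r,s$ in unary, a real symmetric $n\times n$ matrix $0\preceq H\preceq I$, and two explicitly listed $r$-sparse vectors $\theta(0),b$ of norm at most $1$. All entries are rational. Each row of $H$ has at most $s$ nonzero entries and is returned by a circuit or an oracle. The promise is that $\theta(T)$ has pruning residual at most $\delta$. The output is the list of nonzero entries of a vector within $\epsilon$ of $\theta(T)$.

*Polynomial time* means polynomial in $T,r,s,\log n$, the bit length of the entries, and the cost of a row query. We suppress the last two quantities. The letters $c,C$ denote positive constants that may change from line to line.

**Theorem S1 (Threshold).** *Fix an integer $k\ge0$ and $\alpha,\epsilon>0$. Let $b=0$ and $\delta=T^{-\alpha}$.*

*(a) The task is solvable in quantum polynomial time.*

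*(b) If $\alpha>k/2$ and $\epsilon>\epsilon_k$, it is solvable in deterministic classical polynomial time.*

*(c) If $\alpha<(k+1)/2$ and $\epsilon<\epsilon_k$, it is BQP-hard, even for $r=3$, $s=9$ and $(c/T)I\preceq H\preceq T^{-c}I$. In the oracle model, randomized classical algorithms need $\exp(T^{\Omega(1)})$ queries on a family with $\log n\le T$.*

**Theorem S2 (Rate).** *There are absolute constants such that, for all $k\ge1$,*

$$c\,k^{-2}(2-\sqrt3)^k\le\epsilon_k\le C\sqrt k\,(2-\sqrt3)^k .$$

**Theorem S3 (Negligible residual).** *There is an absolute constant $C$ with the following property. For $T\ge2$, $0<\epsilon\le1/2$, any $b$ as above, and $\delta\le\exp(-C\log^2(T/\epsilon))$, the task is solvable in deterministic time $\mathrm{poly}(r,\log n)\,(T/\epsilon)^{C\log(2s)}$.*

**Theorem S4 (One cubic term).** *Allow a loss that is a $9$-sparse quadratic form plus one cubic monomial, with update $\theta\mapsto(I+F_1)\theta+F_2\theta^{\otimes2}$. The task is BQP-hard for $r=1$, $\delta=e^{-c\sqrt T}$ and $\epsilon=1/(4000T)$. This holds for losses that are convex on the unit ball and satisfy $\|I+F_1\|=1-1/T$ and $\|F_2\|\le1/(5T)$.*

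The last two bounds place these instances in the weakly nonlinear regime where discrete Carleman linearization converges [4].

## S2. Algorithms

### A. Sparse minimization

We use the following standard form of the Frank–Wolfe method [14].

**Lemma 1.** *Let $\Phi(w)=\langle w,Aw\rangle-2\langle a,w\rangle$ with $A\succeq0$. Suppose that $\|A\|$, $\|a\|$, the row sparsity of $A$ and the sparsity of $a$ are at most $S$. Let $\mathcal B$ be the $\ell_1$ ball of radius $\varrho\ge1$. In time $\mathrm{poly}(S,\varrho,1/\gamma,\log n)$ one can find $z\in\mathcal B$ such that*

$$\langle Az-a,w-z\rangle\ge-\gamma\qquad\text{for all }w\in\mathcal B .$$

*In particular, $\Phi(z)\le\Phi(w)+2\gamma$ for all $w\in\mathcal B$.*

*Proof.* Start at $z=0$. The displayed form is minimized at the vertex of $\mathcal B$ determined by the largest entry, in modulus, of the sparse vector $Az-a$. If the minimum is below $-\gamma$, move a fraction $\tau=\min\{1,\gamma/(4\varrho^2S)\}$ of the way to that vertex. This adds at most one nonzero entry and lowers $\Phi$ by at least $2\tau\gamma-4\tau^2\varrho^2S\ge\tau\gamma$. Since $\Phi\ge-2\varrho S$ on $\mathcal B$, there are polynomially many steps. With rational parameters, the fixed step size also keeps the bit lengths polynomial. The last claim follows from convexity. ∎

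### B. Proof of Theorem S1(a) and (b)

When $T$ is below any fixed constant, we iterate (1) directly. So assume that $T$ is large.

Part (a) is standard. Sparse Hamiltonian simulation, phase estimation and a controlled rotation, as in [3, 7], give a circuit whose flagged branch is $(I-H)^T\theta(0)$ to any inverse-polynomial error. Sampling finds every entry of modulus at least $\epsilon/(4\sqrt r)$. The other entries have total norm at most $\epsilon/4+\delta$. Hadamard tests estimate the entries that were found.

For (b), fix $p,q$ satisfying (2) with some $\epsilon'<\epsilon$. We may take their coefficients rational, by first adding a small positive multiple of $(1+x)^k$ to $p$ and then rounding. This increases $\epsilon'$ by an arbitrarily small amount.

Put $X=TH$, $u=\theta(0)$ and $f_T(x)=(1-x/T)^T$. On $[0,T]$ we have $0\le e^{-x}-f_T(x)\le x^2e^{-x}/T$, so

$$|pf_T-q|\le2\epsilon'\sqrt{p-1}+C/T .$$

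Apply Lemma 1 with $A=p(X)$, $a=q(X)u$ and $\varrho=\lceil\sqrt r\rceil$, obtaining $z$. Write $\theta(T)=w+t$, where $w\in\mathcal B$ is the pruned vector and $\|t\|\le\delta$. Set $e=w-z$ and $E^2=\langle e,p(X)e\rangle$. Substituting $z=f_T(X)u-t-e$ in the lemma gives

$$\begin{aligned}E^2&\le\langle(pf_T-q)(X)u,e\rangle-\langle p(X)t,e\rangle+\gamma\\&\le2\epsilon'\sqrt{E^2-\|e\|^2}+C\big(T^{-1}+T^{k/2-\alpha}\big)E+\gamma .\end{aligned}$$

Hence $E=O(1)$. The first term of the last line is at most $\epsilon'^2+E^2-\|e\|^2$, so $\|e\|^2\le\epsilon'^2+\gamma+o(1)$. For a small constant $\gamma$, it follows that $\|\theta(T)-z\|\le\|e\|+\delta\le\epsilon$. ∎

## S3. Hardness below the threshold

We prove Theorem S1(c). Put $m=\lfloor k/2\rfloor$. Increasing $\alpha$ slightly, we may assume that it is rational.

### A. The dual solution

For $x>0$ and scalars $u,e$, define

$$\Gamma_f(x,u,e)=\Big(\big(x^je(f(x)u-e)\big)_{0\le j\le k},\ \big(x^jeu\big)_{0\le j\le m},\ e^2-\epsilon^2u^2\Big).$$

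For $f(x)=e^{-x}$, the finite sums of these vectors form a convex cone. We claim that $(0,0,1)$ is an interior point of it.

Otherwise, a separating functional gives a nonzero triple $(p,q,\lambda)$, with $\deg p\le k$, $\deg q\le m$ and $\lambda\ge0$, such that

$$(p-\lambda)e^2-(pe^{-x}-q)\,eu+\lambda\epsilon^2u^2\ge0\qquad\text{for all }x>0,\ u,\ e .$$

If $\lambda=0$, linearity in $u$ gives $pe^{-x}=q$, so $p=q=0$. We may therefore take $\lambda=1$. The discriminant condition is then (2), which contradicts $\epsilon<\epsilon_k$.

Thus $(0,0,1)$ is interior to a simplex whose vertices are finite sums of vectors $\Gamma_f(x_i,u_i,e_i)$. This remains true when the finitely many triples are perturbed to rationals and $f$ is replaced by $f_T$ for large $T$. Solving a linear system gives rational weights $\lambda_i\in[0,1]$ with $\sum_i\lambda_i\Gamma_{f_T}(x_i,u_i,e_i)=(0,0,1)$.

From now on $u$ and $e$ denote the vectors $(\sqrt{\lambda_i}u_i)_i$ and $(\sqrt{\lambda_i}e_i)_i$. Put $H_0=\mathrm{diag}(x_i/T)$ and $z=(I-H_0)^Tu-e$. All three vectors have norm $O(1)$, and

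$$\langle e,H_0^jz\rangle=0\ \ (j\le k),\qquad\langle e,H_0^ju\rangle=0\ \ (j\le m),\qquad\|e\|^2=1+\epsilon^2\|u\|^2. \tag{3}$$

Since $e\perp z$, we also have $\|u\|\ge\|e\|\ge1$.

### B. Cancelling the higher moments

Take a BQP instance of length $N$. We amplify the computation, apply a sign conditioned on the answer, and uncompute. This gives a circuit $U=U_L\cdots U_1$, with $N\le L\le\mathrm{poly}(N)$, such that

$$U|0\rangle=\pm|0\rangle+O(2^{-N}),$$

where the sign is the answer. We use Hadamard, Toffoli, $X$ and $Z$ gates [18]. These are real and have at most two nonzero entries per row and column.

Let $D=2L$ and $T=D^a$. Choose the fixed integer $a>3$ so that $a\alpha$ is an integer and

$$(D^3/T)^{(k+1)/2}=o(\delta). \tag{4}$$

This is possible because $\alpha<(k+1)/2$.

Consider the grid $h_\nu=\nu/(4D^3)$ for $1\le\nu\le4D^2$. For a polynomial $P$ of degree at most $D$, Markov's inequality on $[0,1/D]$ gives $\|P'\|_\infty\le2D^3\|P\|_\infty$. Hence $\|P\|_\infty\le2\max_\nu|P(h_\nu)|$. Taylor's theorem at zero, (3), and repeated use of Markov's inequality now give

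$$\begin{aligned}|\langle e,P(H_0)z\rangle|&\le C(D^3/T)^{k+1}\max_\nu|P(h_\nu)|,\\|\langle e,P(H_0)u\rangle|&\le C(D^3/T)^{m+1}\max_\nu|P(h_\nu)| .\end{aligned}$$

By the Hahn–Banach theorem, these two functionals can be written as $\sum_\nu w_\nu P(h_\nu)$ and $\sum_\nu w'_\nu P(h_\nu)$. By (4) and $m+1\ge(k+1)/2$, we can ensure that $\|w\|_1=o(\delta^2)$ and $\|w'\|_1=o(\delta)$. Linear programming finds such weights, with rational values, in polynomial time.

Enlarge $H_0$ to a diagonal matrix $H_1$ by adding two copies of each eigenvalue $h_\nu$. Extend the vectors as follows.

| | $u$ | $z$ | $e$ |
|---|---|---|---|
| first copy | $0$ | $-\mathrm{sgn}(w_\nu)\sqrt{\lvert w_\nu\rvert}$ | $\sqrt{\lvert w_\nu\rvert}$ |
| second copy | $-\mathrm{sgn}(w'_\nu)\sqrt{\lvert w'_\nu\rvert/\delta}$ | $0$ | $\sqrt{\delta\lvert w'_\nu\rvert}$ |

The new coordinates cancel both functionals, so

$$\langle e,H_1^jz\rangle=\langle e,H_1^ju\rangle=0\qquad(0\le j\le2L). \tag{5}$$

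The new parts of $z$ and $e$ have norm $o(\delta)$. The new part of $u$ has norm $o(1)$, and $T$ steps damp it by a factor at most $\exp(-T/(4D^3))=o(\delta)$. After dividing all three vectors by $\|u\|$, we obtain

$$\|u\|=1,\qquad\|e\|\ge\epsilon+c,\qquad(I-H_1)^Tu=z+e+o(\delta). \tag{6}$$

### C. Inserting the circuit

Apply Gram–Schmidt to $e,u,z,H_1e,H_1u,H_1z,\ldots$, discarding dependent vectors. These vectors span an invariant subspace. On it, $H_1$ becomes a block tridiagonal matrix $J$ with blocks of size at most three. Before normalization all inner products are rational, so $J$ can be computed to polynomially many bits in polynomial time.

The vectors $e,H_1e,\ldots,H_1^Le$ are independent. Otherwise their span would be invariant and, by (5), orthogonal to $u$. This would give $\langle e,(I-H_1)^Tu\rangle=0$, contrary to (6).

By (5), the basis therefore contains the Lanczos vectors $g_0=e/\|e\|,g_1,\ldots,g_L$ of $e$. For $j<L$, the matrix $J$ couples $g_j$ only to $g_{j-1}$, $g_j$ and $g_{j+1}$. The vector $u$ is itself a basis vector. The vector $z$ is supported on at most two basis vectors, neither of which is a $g_j$.

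Let $V$ act on the circuit register as $U_{L-j}\cdots U_1$ when the first register is $g_j$ with $j<L$, and as the identity otherwise. Define

$$H=V(J\otimes I)V^{-1},\qquad\theta(0)=u\otimes|0\rangle .$$

The block of $H$ between $g_j$ and $g_{j+1}$, for $j<L$, is a multiple of a single gate. All other blocks are multiples of the identity. So $H$ has efficiently computable rows with at most nine nonzero entries. Its spectrum lies in $[c/T,1/D]$, and $\log n=O(L)$. By (6),

$$\theta(T)=z\otimes|0\rangle+e\otimes U|0\rangle+o(\delta)=(z\pm e)\otimes|0\rangle+o(\delta).$$

Rounding $H$ symmetrically to $N$ bits changes this vector by $O(T2^{-N})$. The promise thus holds with $r=3$. The entry at $g_0\otimes|0\rangle$ has modulus greater than $\epsilon$, so any $\epsilon$-approximation reveals its sign.

For the oracle statement, use the decision version of Simon's problem on $N$ bits, which needs $2^{\Omega(N)}$ classical queries [19]. Its oracle gates are permutations, and one row of $H$ costs $O(1)$ oracle calls. Since $T=\mathrm{poly}(N)$, the lower bound follows. ∎

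## S4. The rate $2-\sqrt3$

### A. An auxiliary function

On $\mathbb C\setminus[-1,1]$, let $\sigma(Y)=\sqrt{Y^2-1}$ be the branch asymptotic to $Y$. Define

$$R_\pm(Y)=\frac{Y+1}{2-Y}\Big(2\pm\frac{\sqrt3\,Y}{\sigma}\Big),\qquad R=R_+,\qquad y_*=\frac2{\sqrt3}.$$

The function $Y/\sigma=(1-Y^{-2})^{-1/2}$ has positive real part, so $R$ has no zeros and $|R_-|\le|R|$. Moreover, $R$ has a simple pole at $2$, grows like $|Y-1|^{-1/2}$ at $1$, and tends to $-(2+\sqrt3)$ at infinity. Differentiation gives

$$\chi:=\frac{R'}R=\frac{3\sigma-\sqrt3}{\sigma^2(\sqrt3-\sigma)}. \tag{7}$$

On $(y_*,2)$ the function $\chi$ is positive and takes every positive value. Hence $R(y)\ge R(y_*)=(2+\sqrt3)^2$ on this interval.

**Lemma 2.** *(i) Let $y_*\le y<2$, $Y=y+i(2-y)\tau$ and $\kappa=(2-y)/(1+y)\le1/2$. Then*

$$\max\Big\{|R(Y)|,\ \tfrac43|R_-(Y)|\Big\}\le R(y)\sqrt{\frac{1+\kappa^2\tau^2}{1+\tau^2}}.$$

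*(ii) For $y_*<y<2$,*

$$\sup_{\mathrm{Re}\,Y=y/2}|R(Y)|^2=R(y). \tag{8}$$

*The supremum is attained at a point $Y_y$ of the upper half-plane that depends continuously on $y$. This point tends to $\infty$ as $y\downarrow y_*$ and to $1$ as $y\uparrow2$.*

*Proof.* (i) The square root is exactly the change in $|Y+1|/|2-Y|$. For the other factor, we have $|Y/\sigma|\le\beta:=y/\sigma(y)\in[2/\sqrt3,2]$. Also

$$|2-\sqrt3Y/\sigma|\le\sqrt{4+3\beta^2}\le\tfrac34(2+\sqrt3\beta).$$

(ii) Write $Y=y/2+it$. By symmetry we may take $t>0$, and $\partial_t\log|R|=-\mathrm{Im}\,\chi$. As $t\downarrow0$, we have $\sigma\to iv$ for some $v>0$, and $\mathrm{Im}\,\chi\to-2\sqrt3/(v(3+v^2))<0$. As $t\to\infty$,

$$\chi=-3Y^{-2}-2\sqrt3\,Y^{-3}+O(Y^{-4}),\qquad\mathrm{Im}\,\chi=3(y-y_*)t^{-3}+O(t^{-4})>0 .$$

So the supremum is attained at an interior point $Y_y$, where $x=\chi(Y_y)$ is real.

At this point $\sigma$ is not real, so $x\ne0$. By (7), both $\sigma$ and $\bar\sigma$ are roots of

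$$\zeta^3-\sqrt3\,\zeta^2+(3/x)\zeta-\sqrt3/x .$$

Let $\omega$ be the third root. It is real, and the right side of (7) also equals $x$ at $\omega$. Vieta's formulas give

$$\sigma+\bar\sigma=\sqrt3-\omega,\qquad|\sigma|^2=\frac{\omega(\sqrt3-\omega)}{\sqrt3\,\omega-1},\qquad(2\,\mathrm{Im}\,\sigma)^2=\frac{\sqrt3(1+\omega^2)(\sqrt3-\omega)}{\sqrt3\,\omega-1}.$$

The last expression is positive, so $1/\sqrt3<\omega<\sqrt3$. From $|Y_y|^4=(1-|\sigma|^2)^2+(\sigma+\bar\sigma)^2$ we find

$$|Y_y|^2=\frac{2(\omega^2-\sqrt3\,\omega+1)}{\sqrt3\,\omega-1},\qquad y^2=2+\sigma^2+\bar\sigma^2+2|Y_y|^2=1+\omega^2 .$$

Thus $\omega=\sigma(y)$ and $\chi(Y_y)=\chi(y)$. These formulas determine $Y_y$ as a smooth function of $y$ with the stated limits. Finally,

$$\frac d{dy}\log|R(Y_y)|^2=2\chi(y)\frac d{dy}\mathrm{Re}\,Y_y=\frac d{dy}\log R(y).$$

Both sides of (8) tend to $(2+\sqrt3)^2$ as $y\downarrow y_*$, so they are equal. ∎

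### B. The upper bound in Theorem S2

Since $\epsilon_k\le1/2$, it suffices to treat large $k$. The function

$$G(Y)=\frac{R_+(Y)^k+R_-(Y)^k}{(2-Y)(Y-1)}$$

is rational, because the odd powers of $\sigma$ cancel. It is $O(Y^{-2})$ at infinity. Its only poles are at $2$, of order at most $k+1$, and at $1$. Closing the contour to the right gives real polynomials $P,Q$, with $\deg P\le k$, such that for $x>0$

$$\frac1{2\pi i}\int_{\mathrm{Re}\,Y=a}e^{-xY}G(Y)\,dY=\begin{cases}P(x)e^{-2x},&1<a<2,\\P(x)e^{-2x}-Q(x)e^{-x},&a<1.\end{cases}$$

Given $x>0$, choose $y\in(y_*,2)$ with $k\chi(y)=x$.

First take $a=y$ and $Y=y+i(2-y)\tau$. With $\psi_\pm(\tau)=e^{-i\chi(y)(2-y)\tau}R_\pm(Y)/R(y)$, we have

$$P(x)=\frac{e^{(2-y)x}R(y)^k}{2\pi}\int_{\mathbb R}\frac{\psi_+^k+\psi_-^k}{(1-i\tau)(Y-1)}\,d\tau .$$

The function $(2-Y)R(Y)$ is analytic and nonzero near $[y_*,2]$. Hence $\log\psi_+=-v\tau^2/2+O(\tau^3)$ near zero, uniformly in $y$, with $v$ real and bounded. Lemma 2(i) gives $v\ge3/4$. Since $|Y-1|\ge c\sqrt{1+\kappa^2\tau^2}$, it also gives

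$$\left|\frac{\psi_\pm}{(1-i\tau)(Y-1)}\right|\le\frac C{1+\tau^2}.$$

Applying Lemma 2(i) to the remaining $k-1$ factors shows that the contributions of $\psi_-$, and of $|\tau|\ge\tau_0$ for any fixed $\tau_0>0$, are uniformly exponentially small in $k$. By Laplace's method, the integral is $(1+o(1))\sqrt{2\pi/(kv)}/(y-1)$, uniformly in $y$. Therefore

$$P(x)\ge ck^{-1/2}e^{(2-y)x}R(y)^k\ge ck^{-1/2}(2+\sqrt3)^{2k}. \tag{9}$$

Next take $a=y/2$. On this line $|R(Y)/(2-Y)|\le C|Y-1|^{-1/2}$. Applying (8) to the other $k-1$ factors gives $|G|\le CR(y)^{(k-1)/2}|Y-1|^{-3/2}$. The integral of $|Y-1|^{-3/2}$ along the line is $C(2-y)^{-1/2}\le CR(y)^{1/2}$. Hence

$$\big(P(x)e^{-x}-Q(x)\big)^2\le Ce^{(2-y)x}R(y)^k\le C\sqrt k\,P(x).$$

Set $(p,q)=\lambda(P,Q)$, where $\lambda=C\sqrt k(2-\sqrt3)^{2k}$ is large enough that (9) gives $p\ge2$. Then $p\le2(p-1)$, and

$$(pe^{-x}-q)^2\le Ck(2-\sqrt3)^{2k}(p-1).\qquad∎$$

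### C. The lower bound in Theorem S2

Suppose that $p,q,\epsilon$ satisfy (2). For $\mathrm{Re}\,Y<1$ define

$$A(Y)=\int_0^\infty e^{(Y-2)x}p(x)\,dx,\qquad B(Y)=\int_0^\infty e^{(Y-1)x}q(x)\,dx,\qquad W=A-B .$$

These extend to rational functions that vanish at infinity. The only pole of $A$ is at $2$, of order at most $k+1$. The only possible pole of $B$ is at $1$, of order at most $k/2+1$. Thus

$$M=\sup_{y_*\le y<2}\frac{A(y)}{R(y)^{k+1}}$$

is finite. The integral for $A$ is valid for $y<2$, so $p\ge1$ gives $M\ge(2+\sqrt3)^{-2k-2}$. It now suffices to prove that $M\le C\epsilon k^2\sqrt M$.

Let $\mathrm{Re}\,Y=y/2$ and $\lambda=2-y$. By (2) and the Cauchy–Schwarz inequality,

$$|W(Y)|^2\le4\epsilon^2\Big(\int_0^\infty e^{-\lambda x/2}\sqrt p\,dx\Big)^2\le\frac{4\epsilon^2}\lambda\int_0^\infty(1+\lambda x)^2e^{-\lambda x}p\,dx\le\frac{C\epsilon^2k^2}\lambda A(y).$$

The last step uses Gauss–Laguerre quadrature with $k+2$ nodes. It is exact for these polynomials, its weights are positive, and its nodes lie in $(0,4k+10)$ [20]. Since $1/\lambda\le R(y)$, identity (8) yields

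$$|W(Y)|\le C\epsilon k\sqrt M\,|R(Y)|^{k+2} \tag{10}$$

at all the points $Y_y$ and $\bar Y_y$.

Together with $1$, these points form a curve that runs to infinity in both directions. The region to its right avoids $[-1,1]$ and contains the half-plane $\mathrm{Re}\,Y>1$. By the pole orders above, $W/R^{k+2}$ is analytic and bounded in this region and vanishes at $2$. The maximum principle for bounded functions allows the two exceptional boundary points $1$ and $\infty$. So (10) holds throughout the region.

The Schwarz lemma on $\mathrm{Re}\,Y>1$ improves (10) by a factor $|Y-2|/|Y|$. As $R(Y)(Y-2)/Y$ is bounded on $\mathrm{Re}\,Y\ge y_*$, we obtain

$$|W(Y)|\le C\epsilon k\sqrt M\,|R(Y)|^{k+1}\qquad(\mathrm{Re}\,Y\ge y_*). \tag{11}$$

It remains to separate $A$ from $B$. Let $S$ be the supremum of $|W|$ on $\mathrm{Re}\,Y=y_*$. By (11) and Lemma 2(i), $S\le C\epsilon k\sqrt M\,R(y_*)^{k+1}$.

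The map $\zeta=(Y-2)/(Y+2-2y_*)$ sends $\mathrm{Re}\,Y>y_*$ to the unit disc. In this variable $B$ is analytic on the closed disc, and $A=\sum_{j=1}^{k+1}a_j(\zeta^{-j}-1)$. Each $a_j$ is a Fourier coefficient of $W$ on the circle, so $|a_j|\le S$. Hence $|B|\le(2k+3)S$ on the circle, and therefore in the disc. For $y_*\le y<2$ it follows that

$$A(y)\le|W(y)|+|B(y)|\le C\epsilon k^2\sqrt M\,R(y)^{k+1}.$$

Taking the supremum gives $\epsilon\ge ck^{-2}\sqrt M\ge ck^{-2}(2-\sqrt3)^k$. ∎

## S5. Negligible residuals

The algorithm of Section S2 costs $T^{O(k)}$, which is too much when $k$ grows with the precision. To prove Theorem S3, we introduce a separate variable for each power of $H$.

### A. The case $b=0$

Let $k=2m+1$ and $\xi=2e^{-k/20}$, and suppose that $\delta\le\xi(2T)^{-k}$. We obtain error $4\xi$ in time $\mathrm{poly}(T,r,(2s)^k,\log n)$. If $T\le k$, direct iteration suffices. Otherwise put

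$$p(h)=\sum_{j=0}^k\binom{T+j-1}jh^j,\qquad\text{so that}\qquad1-p(h)(1-h)^T=\Pr[\mathrm{Bin}(T+k,h)>k].$$

For $h\le h_0=k/(10T)$, this probability is at most $(e/5)^{k+1}<0.3$. For $h\ge h_0$, it follows that $p(h)\ge p(h_0)\ge0.7e^{k/10}$. Thus

$$|1-p(h)(1-h)^T|\le\xi\sqrt{p(h)}\qquad(0\le h\le1). \tag{12}$$

With $Z=TH/k$, we have $p(H)=\sum_ja_jZ^j$ and $1\le a_j\le e^{2k}$. For a tuple of vectors $w=(w_0,\ldots,w_m)$, define

$$\|w\|_*^2=\sum_{i=0}^m\langle w_i,(a_{2i}+a_{2i+1}Z)w_i\rangle,\qquad d_l(w)=w_{l+1}-Zw_l\quad(l<m).$$

For a vector $v$, let $\ell(v)=(Z^iv)_{i\le m}$, so that $\|\ell(v)\|_*^2=\langle v,p(H)v\rangle$.

Put $u=\theta(0)$, $v=\theta(T)$ and $v'=p(H)^{-1}u$. By (12), $\|\ell(v)-\ell(v')\|_*\le\xi$. Substituting $w_i=Z^iw_0+\sum_{l<i}Z^{i-1-l}d_l$ gives

$$\langle w,\ell(v')\rangle_*=\langle w_0,u\rangle+\langle d,g\rangle,\qquad g_l=\sum_{i>l}(a_{2i}+a_{2i+1}Z)Z^{2i-1-l}v' .$$

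Since $\|Z^jv'\|\le1$ for $j\le k$, we have $\|g\|\le e^{3k}$.

Consider the sparse convex quadratic

$$\Psi(w)=\|w\|_*^2-2\langle w_0,u\rangle+e^{6k}\xi^{-2}\|d(w)\|^2 .$$

Completing the square in $d$ shows that

$$\Psi(w)+\|\ell(v')\|_*^2\ge\|w-\ell(v')\|_*^2-\xi^2 .$$

Let $\tilde v$ be the pruned version of $v$. At $w=\ell(\tilde v)$ we have $d=0$, and the left side equals $\|\ell(\tilde v)-\ell(v')\|_*^2$. This is at most $4\xi^2$, because $p(1)\le(2T)^k$.

Each $Z^i\tilde v$ has at most $rs^k$ nonzero entries. Its norm is at most $\sup_{x\ge0}x^ie^{-kx}+\delta T^i\le2$. Lemma 1, with radius at least $2k\sqrt{rs^k}$ and $\gamma=\xi^2/2$, therefore returns $w$ with $\|w-\ell(v')\|_*^2\le6\xi^2$. So $\|w_0-v\|\le4\xi$. The matrix of $\Psi$ has row sparsity $O(s^2)$ and norm $\mathrm{poly}(T,2^k)$, which gives the claimed running time.

### B. General $b$

The increments $g(t)=b-H\theta(t)$ satisfy $g(t)=(I-H)^tg(0)$. The vector $g(0)$ is $r(s+1)$-sparse and has norm at most $2$. The vector $g(T)$ is within $\delta$ of an $r(s+1)$-sparse vector. Put $\mu=c\epsilon^2/T^3$. Part A, with $k=O(\log(T/\epsilon))$, computes a sparse $\hat g$ within $\mu^{3/2}$ of $g(T)$.

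The displacement is $\Delta=\theta(T)-\theta(0)=\varphi(H)g(0)$, where $\varphi(h)=\sum_{t<T}(1-h)^t$. For the known vector $a=(1+\mu T)g(0)-\hat g$, we have

$$(H+\mu)\Delta-a=\hat g-g(T)+\mu(\varphi(H)-T)g(0).$$

Now $0\le T-\varphi(h)\le\min\{T,T^2h\}\le T^{3/2}\sqrt h$. So $\Delta$ is within $3\mu T^{3/2}$ of $(H+\mu)^{-1}a$ in the norm $\|(H+\mu)^{1/2}\cdot\|$. It is also within $\delta\le\mu$ of a $2r$-sparse vector of norm $O(T)$.

Apply Lemma 1 with $A=H+\mu$, radius $O(T\sqrt r)$ and $\gamma=\mu^2$. The output approximates $\Delta$ to $O(\mu T^{3/2})$ in that norm. Its Euclidean error is $O(\sqrt\mu\,T^{3/2})$, which is at most $\epsilon$ for small $c$. This proves Theorem S3. ∎

## S6. One cubic term

We prove Theorem S4. Use the construction of Section S3 with $k=0$ and $\alpha=\epsilon=1/4$, and call its number of steps $T_0$. Modify $U$ so that it copies the answer to a fresh qubit instead of applying a sign. Let $j$ be the coordinate $g_0\otimes|10\cdots0\rangle$, and put $T=T_0^2$.

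The linear trajectory satisfies $|\theta^{\rm lin}_j(T_0)|\ge1/4$ on accepting instances. On rejecting instances, $|\theta_j^{\rm lin}(t)|\le2^{-\Omega(N)}$ for all $t\le T$.

Add one weight $y$, initially zero, and take the loss

$$\frac12\langle\theta,H\theta\rangle+\frac{y^2}{2T}-\frac{y\,\theta_j^2}{10T}.$$

Since $H\succeq(c/T_0)I$, the quadratic part has smallest eigenvalue $1/T$. On the unit ball, the Hessian of the cubic term has norm at most $\sqrt2/(5T)$, so the loss is convex there. Writing $\mathbf 1_j$ for the $j$th coordinate vector, the updates are

$$\theta\mapsto(I-H)\theta+\frac{y\theta_j}{5T}\mathbf 1_j,\qquad y\mapsto\Big(1-\frac1T\Big)y+\frac{\theta_j^2}{10T}.$$

The bounds on $F_1$ and $F_2$ follow. By induction, $0\le y(t)\le1/10$ and $\|\theta(t)\|\le(1-c/(2T_0))^t$. Keeping only $y(T)$ therefore discards norm $e^{-\Omega(\sqrt T)}$. Summing the nonlinear terms also gives

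$$\|\theta(t)-\theta^{\rm lin}(t)\|\le\frac t{50T}\max_{t'\le T}|\theta_j(t')|\qquad(t\le T).$$

On rejecting instances this implies $\max_t|\theta_j(t)|\le2^{-\Omega(N)}$, so $y(T)\le2^{-\Omega(N)}$. On accepting instances it implies $|\theta_j(T_0)|\ge1/5$, so

$$y(T)\ge\frac{(1-1/T)^T}{250T}\ge\frac1{1000T}.$$

Precision $1/(4000T)$ distinguishes the two cases. ∎
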